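\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\alp}{{\boldsymbol{\alpha}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{A sharp characterization of Poincar\'e chaos bases\\ in one and several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient data are easy to use in a chaos expansion if differentiation turns the basis into another orthogonal basis, possibly for a weight $w$. We call an orthonormal basis \emph{stable} if it has this property and contains the constant function. For a piecewise smooth density $\rho$ and weight $w$ on an interval, with $1/(w\rho)$ integrable, the Poincar\'e basis is known to be the only stable basis.
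We determine how far this characterization extends.
In one variable we only assume that $\rho>0$ almost everywhere and that $1/(w\rho)$ is locally integrable. We prove that the characterization holds if and only if the weighted Poincar\'e inequality does. If the inequality fails, there is a continuum of stable bases, and the norms of their derivatives can be any positive sequence with infimum $0$ and supremum $\infty$.
In two or more variables we consider densities and weights that are locally bounded above and below on the connected interior of the support, under a mild integrability condition. Here stable bases always form a continuum, even for dependent inputs. For continuous positive data on a compact box they can be made of polynomials.
Uniqueness returns if the series that computes the derivative-based sensitivity measures is required to converge for smooth test functions. This forces the inputs to be independent, each weight to depend on its own variable only, and the basis to be the tensor-product Poincar\'e basis.
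\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how strongly the output of a numerical model depends on each of its random inputs. Two families of indices are in common use. Sobol' indices \cite{sobol} split the variance of the output among the inputs. Derivative-based global sensitivity measures (DGSM) are mean squares of partial derivatives, and they bound the total Sobol' indices through Poincar\'e inequalities \cite{sobkuc,lamboni}. For independent inputs, Sudret \cite{sudret} showed that Sobol' indices are sums of squared coefficients of a polynomial chaos expansion. To treat the derivatives of the model in the same way, one wants an orthonormal basis whose derivatives again form an orthogonal basis. We call such a basis \emph{stable} if it also contains the constant function.

The search for orthogonal systems with orthogonal derivatives is an old one. Hahn \cite{hahn} treated orthogonal polynomials, and general systems were considered by Lewis \cite{lewis} and Gagaev \cite{gagaev}. Mikol\'as \cite{mikolas} and Kwon and Lee \cite{kwonlee} related them to Sturm--Liouville problems under smoothness assumptions. In sensitivity analysis, Roustant et al.\ \cite{rgi} proposed to expand the model in the eigenfunctions attached to the Poincar\'e inequality, which form the \emph{Poincar\'e basis}. Heredia et al.\ \cite{hjr} developed a version in which the derivatives are integrated against a weight $w$.

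Our starting point is the theorem of L\"uthen et al.\ \cite[Proposition 2]{luethen} that the Poincar\'e basis is the only stable basis. It is proved for a positive, continuous and piecewise $C^1$ density $\rho$ on a compact interval. The strongest version we know is due to Roustant et al.\ \cite[Proposition 2]{rlhs}. They allow a weight and an unbounded interval, keep the piecewise smoothness, and assume that $1/(w\rho)$ is integrable on the whole interval. This last condition excludes the Hermite, Laguerre and Legendre cases, and also the triangular inputs of the flood model in \cite{luethen}. Moreover, both theorems are univariate. In several variables they apply only after one has assumed independent inputs, univariate weights and a tensor-product basis.

We make three contributions.
First, we find the exact range of validity of the univariate theorem (Theorem~\ref{thm:1D}). If $\rho>0$ almost everywhere and $1/(w\rho)$ is locally integrable, then the theorem holds precisely when the weighted Poincar\'e inequality holds. Otherwise, as for the Cauchy and lognormal laws with $w=1$, there is a continuum of stable bases, and we describe all possible sequences of norms of their derivatives.
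Second, we show that the literal multivariate analogue is false for every measure and all weights satisfying Assumption~\ref{ass:d} below, which mainly asks for local bounds on a connected domain (Theorem~\ref{thm:many}). Even the uniform law on a square has a continuum of stable bases made of polynomials.
Third, under the same assumption, we prove a multivariate characterization (Theorem~\ref{thm:rigid}). Among orthonormal bases with orthogonal partial derivatives, the Poincar\'e chaos basis is the only one for which the DGSM formula of \cite{luethen} is valid, or even gives a finite value for all test functions. Independence, univariate weights and the tensor structure are conclusions of this theorem, not hypotheses.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the three theorems and proves their uniqueness parts. The existence parts rest on one inductive construction, given in Section~\ref{sec:construction}. Section~\ref{sec:examples} treats standard input distributions, and Section~\ref{sec:conclusion} concludes.

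\section{Mathematical background}
\label{sec:background}

All vector spaces are real. An \emph{orthogonal basis} of a Hilbert space is a family of nonzero, pairwise orthogonal vectors with dense span. When we count bases or speak of uniqueness, we identify two orthonormal bases that differ only by order and signs. The inner product and norm of $L^2(\mu)$ are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

\subsection{Poincar\'e bases in one variable}

\begin{assum}\label{ass:1}
The probability measure $\mu$ on $I=(a,b)$, where $-\infty\le a<b\le\infty$, has a density $\rho$. The weight $w$ is measurable, both $\rho$ and $w$ are positive and finite almost everywhere, and $p=w\rho$ satisfies $1/p\in L^1_{\rm loc}(I)$.
\end{assum}

We write $\ip{\cdot}{\cdot}_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\mu)=L^2(p\,dx)$. Let $H^1(\mu,w)$ be the space of locally absolutely continuous $f\in L^2(\mu)$ with $f'\in L^2(w\mu)$. By the Cauchy--Schwarz inequality,
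\begin{equation}\label{eq:CS}
\int_x^y|g|\le\|g\|_w\Big(\int_x^y\frac1p\Big)^{1/2},\qquad a<x<y<b.
\end{equation}
It follows that $H^1(\mu,w)$ is a Hilbert space for the norm $(\|f\|^2+\|f'\|_w^2)^{1/2}$. The pair $(\mu,w)$ satisfies the \emph{Poincar\'e inequality} if there is $C<\infty$ such that
\begin{equation}\label{eq:PI}
\Var_\mu(f)\le C\|f'\|_w^2\qquad\text{for all } f\in H^1(\mu,w).
\end{equation}
An \emph{eigenfunction} with eigenvalue $\lambda$ is a nonzero $\varphi\in H^1(\mu,w)$ such that
\begin{equation}\label{eq:weak}
\ip{f'}{\varphi'}_w=\lambda\ip{f}{\varphi}\qquad\text{for all } f\in H^1(\mu,w).
\end{equation}
A \emph{Poincar\'e basis} is an orthonormal basis of $L^2(\mu)$ made of eigenfunctions. We do not require that the eigenvalues can be listed in increasing order. A \emph{stable basis} is an orthonormal basis $(\varphi_n)_{n\ge0}$ of $L^2(\mu)$, contained in $H^1(\mu,w)$, such that $\varphi_0=1$ and $(\varphi_n')_{n\ge1}$ is an orthogonal basis of $L^2(w\mu)$. The condition $\varphi_0=1$ is used in the proof in \cite{luethen} and is explicit in \cite{rlhs}.

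Let $\cD(I)$ be the space of $g\in C^\infty(I)$ whose derivative has compact support. The next facts are standard for regular Sturm--Liouville problems. We prove them because we need them without regularity.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{ass:1}:
\begin{enumerate}[label=(\roman*)]
\item $H^1(\mu,w)$ is dense in $L^2(\mu)$, and $\{f':f\in H^1(\mu,w)\}$ is dense in $L^2(w\mu)$.
\item All eigenvalues are simple. There is at most one Poincar\'e basis, and it is stable.
\item If $p\in L^1_{\rm loc}(I)$, then $\cD(I)$ is dense in $H^1(\mu,w)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $g\in L^2(w\mu)$ has compact support, then $G(x)=\int_a^xg$ is bounded by \eqref{eq:CS}, so $G\in H^1(\mu,w)$. This proves the second claim. For $h\in L^2(\mu)$ put $U_h(t)=\int_t^bh\,d\mu$, a bounded function. Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\ip{G}{h}=\int_IgU_h\,dt.
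\end{equation}
If $h$ is orthogonal to $H^1(\mu,w)$, the choice $g=\mathbf 1_KU_h/p$, for every compact $K\subset I$, gives $U_h=0$. Hence $h=0$.

(ii) Let $\varphi$ satisfy \eqref{eq:weak} and put $u=\lambda U_\varphi$. By \eqref{eq:fubini}, $\int g(p\varphi'-u)\,dt=0$ for all $g$ as above. The choice $g=\mathbf 1_K(\varphi'-u/p)$ shows that, almost everywhere,
\begin{equation}\label{eq:system}
\varphi'=u/p,\qquad u'=-\lambda\rho\varphi.
\end{equation}
Let $\psi$ be a second eigenfunction for $\lambda$, let $v=\lambda U_\psi$, and fix $c\in I$. Testing the equation for $\psi$ with $(\varphi-\varphi(c))\mathbf 1_{(c,b)}$ yields
\[
\int_c^b\varphi'\psi'p\,dt-\lambda\int_c^b\varphi\psi\,d\mu=-\varphi(c)v(c).
\]
The left side is symmetric in $\varphi$ and $\psi$, so $\varphi(c)v(c)=\psi(c)u(c)$. Thus the solutions $(\varphi,u)$ and $(\psi,v)$ of \eqref{eq:system} are linearly dependent at $c$. This linear system has locally integrable coefficients, so they are linearly dependent on $I$.

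Eigenfunctions with different eigenvalues are orthogonal. Hence a Poincar\'e basis contains, up to sign, every normalized eigenfunction. So it is unique and contains $1$. By \eqref{eq:weak} its derivatives are orthogonal. If $f$ is orthogonal in $H^1(\mu,w)$ to all its elements $\varphi_n$, then $(1+\lambda_n)\ip{f}{\varphi_n}=0$ for all $n$, and $f=0$. The $\varphi_n$ therefore span a dense subspace of $H^1(\mu,w)$, and the $\varphi_n'$ are complete by (i).

(iii) Let $f\in H^1(\mu,w)$. By dominated convergence, $\max(-M,\min(f,M))\to f$ in $H^1(\mu,w)$ as $M\to\infty$, so we may assume $f$ bounded. For $c<c'$ in $I$ put
\begin{equation}\label{eq:clamp}
f_{c,c'}(x)=f\big(\max(c,\min(x,c'))\big).
\end{equation}
Then $f_{c,c'}\to f$ in $H^1(\mu,w)$ as $c\to a$ and $c'\to b$. So we may assume that $f'$ vanishes outside $[c,c']$. Let $J\supset[c,c']$ be an open interval with compact closure in $I$. The measure $p\,dx$ is finite on $J$, so some sequence $g_n\in C_c^\infty(J)$ tends to $f'$ in $L^2(w\mu)$. By \eqref{eq:CS}, the functions $f(c)+\int_a^xg_n\in\cD(I)$ tend to $f$ uniformly, and hence in $H^1(\mu,w)$.
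\end{proof}

\subsection{Several variables and derivative-based indices}

Let $X=(X_1,\dots,X_d)$ have law $\mu$. We do not assume that its components are independent, and each weight $w_i$ may depend on all the variables. We write $x_{-i}$ for the vector $x$ without its $i$th coordinate.

\begin{assum}\label{ass:d}
The set $\Omega\subset\R^d$ is open, connected and equal to the interior of its closure. The probability measure $\mu$ on $\Omega$ has a density $\rho$. The measurable functions $\rho,w_1,\dots,w_d$ are bounded above and below by positive constants on each compact subset of $\Omega$. Finally, if $I_i$ is the projection of $\Omega$ on the $i$th axis, then $\E[w_i(X)\mathbf 1_K(X_i)]<\infty$ for every compact $K\subset I_i$.
\end{assum}

The last condition is automatic when $w_i=1$. The assumption covers all products of the measures and weights in the uniqueness theorems of \cite{luethen,rlhs}. With unit weights it also covers nondegenerate correlated Gaussian vectors and uniform laws on convex bodies.

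Let $\ip{\cdot}{\cdot}_i$ be the inner product of $L^2(w_i\mu)$. The (weighted) DGSM of $f$ is
\[
\nu_i(f)=\int_\Omega(\partial_if)^2w_i\,d\mu .
\]
Let $H^1$ be the space of $f\in L^2(\mu)$ whose weak derivatives on $\Omega$ satisfy $\nu_i(f)<\infty$ for all $i$. By the local bounds, it is a Hilbert space for $\|f\|_{H^1}^2=\|f\|^2+\sum_i\nu_i(f)$. It contains the space of \emph{test functions}
\[
\cT=\operatorname{span}\{g_1(x_1)\cdots g_d(x_d):g_i\in\cD(I_i)\}.
\]
A \emph{stable basis} is now an orthonormal basis $(\Phi_n)_{n\ge0}$ of $L^2(\mu)$, contained in $H^1$, such that $\Phi_0=1$ and, for each $i$, the nonzero terms of $(\partial_i\Phi_n)_n$ form an orthogonal basis of $L^2(w_i\mu)$.

Let $\mu_i$ be the law of $X_i$. Extend $\rho$ and $w_i\rho$ by zero, and define on the open interval $I_i$
\[
\rho_i=\int\rho\,dx_{-i},\qquad p_i=\int w_i\rho\,dx_{-i},\qquad \bar w_i=p_i/\rho_i .
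\]
The functions $\rho_i$ and $p_i$ are locally integrable. They are also locally bounded below by positive constants, since each point of $I_i$ is the projection of the centre of a closed cube in $\Omega$. So all of Lemma~\ref{lem:basic} applies to $(\mu_i,\bar w_i)$. If $f\in H^1$ depends on $x_i$ only, then $\nu_i(f)=\int_{I_i}f'^2p_i\,dt$.

Suppose that $\Omega=I_1\times\dots\times I_d$, that $\mu=\mu_1\otimes\dots\otimes\mu_d$, that $w_i(x)=\bar w_i(x_i)$ almost everywhere, and that each $(\mu_i,\bar w_i)$ has a Poincar\'e basis $(\varphi_{i,k})_k$ with eigenvalues $\lambda_{i,k}$. The functions $\Psi_\alp=\varphi_{1,\alpha_1}\otimes\dots\otimes\varphi_{d,\alpha_d}$ then form the \emph{Poincar\'e chaos basis}. It is stable by Lemma~\ref{lem:basic}(ii), because tensor products of orthogonal bases are orthogonal bases. For $f\in H^1$ and almost every $x_{-i}$, the function $x_i\mapsto f(x)$ has a version in $H^1(\mu_i,\bar w_i)$. So \eqref{eq:weak} and Fubini's theorem give
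\begin{equation}\label{eq:weakd}
\ip{\partial_if}{\partial_i\Psi_\alp}_i=\lambda_{i,\alpha_i}\ip{f}{\Psi_\alp},\qquad f\in H^1 .
\end{equation}
Parseval's identity in $L^2(w_i\mu)$ then gives the DGSM formula of \cite{luethen,rlhs}:
\begin{equation}\label{eq:dgsm}
\nu_i(f)=\sum_\alp\nu_i(\Psi_\alp)\ip{f}{\Psi_\alp}^2,\qquad\text{where }\nu_i(\Psi_\alp)=\lambda_{i,\alpha_i}.
\end{equation}

\section{Characterization of Poincar\'e bases}
\label{sec:main}

\subsection{One variable}

\begin{thm}[Sharp univariate characterization]\label{thm:1D}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}[label=(\alph*)]
\item If the Poincar\'e inequality \eqref{eq:PI} holds, then a basis is stable if and only if it is the Poincar\'e basis. In particular there is at most one stable basis.
\item If \eqref{eq:PI} fails, there is a continuum of stable bases. More precisely, let $(\kappa_n)_{n\ge1}$ be positive numbers. A stable basis with $\|\varphi_n'\|_w^2=\kappa_n$ for all $n\ge1$ exists if and only if
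\begin{equation}\label{eq:kappa}
\inf_n\kappa_n=0\qquad\text{and}\qquad\sup_n\kappa_n=\infty .
\end{equation}
\end{enumerate}
\end{thm}

If $1/p\in L^1(I)$, then \eqref{eq:PI} follows from \eqref{eq:CS}. So part (a) contains the uniqueness theorems of \cite{luethen} and \cite{rlhs}. Part (b) shows that its hypothesis cannot be weakened for any pair $(\mu,w)$ satisfying Assumption~\ref{ass:1}. The two parts together give a statement with no further hypothesis on $(\mu,w)$: \emph{a stable basis with $\inf_{n\ge1}\|\varphi_n'\|_w>0$ is the Poincar\'e basis, and there is then no other stable basis.}

\begin{proof}[Proof of (a), and of the necessity of \eqref{eq:kappa}]
The Poincar\'e basis is stable by Lemma~\ref{lem:basic}. Conversely, let $(\varphi_n)$ be stable and put $\kappa_n=\|\varphi_n'\|_w^2$. For $f\in H^1(\mu,w)$ write
\[
f'=\sum_{n\ge1}c_n\varphi_n',\qquad\kappa_nc_n=\ip{f'}{\varphi_n'}_w,\qquad f_N=\sum_{n=1}^Nc_n\varphi_n .
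\]
If \eqref{eq:PI} holds, then $\Var_\mu(f-f_N)\to0$. Each $\varphi_n$ with $n\ge1$ is centred, so $\ip{f-f_N}{\varphi_n}\to0$, that is, $c_n=\ip{f}{\varphi_n}$. Thus $\varphi_n$ satisfies \eqref{eq:weak} with $\lambda=\kappa_n$, and $\varphi_0=1$ satisfies it with $\lambda=0$. This proves (a).

Now suppose only that $\kappa=\inf_{n\ge1}\kappa_n>0$. Then $\sum c_n^2\le\kappa^{-1}\|f'\|_w^2$, so $f_N$ converges in $H^1(\mu,w)$. The limit has derivative $f'$ and hence differs from $f$ by a constant. Therefore $\Var_\mu(f)=\sum c_n^2\le\kappa^{-1}\|f'\|_w^2$, and \eqref{eq:PI} holds. Finally, if $(\kappa_n)$ were bounded, the expansion of every $h\in L^2(\mu)$ would converge in $H^1(\mu,w)$. This is impossible, since $h=\mathbf 1_{(c,b)}$ with $c\in I$ has no continuous version.
\end{proof}

The rest of (b) is proved in Section~\ref{sec:con1}.

\subsection{Several variables}

In higher dimension, stability does not single out a basis, however regular the measure is.

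\begin{thm}[Non-uniqueness in several variables]\label{thm:many}
Let $d\ge2$ and let Assumption~\ref{ass:d} hold. There is a continuum of orthonormal bases $(\Phi_n)_{n\ge0}$ of $L^2(\mu)$, with $\Phi_0=1$ and $\Phi_n\in H^1\cap C^\infty(\Omega)$, such that $(\partial_i\Phi_n)_{n\ge1}$ is an orthogonal basis of $L^2(w_i\mu)$ for every $i$.

If $\Omega$ is a bounded box and $\rho,w_1,\dots,w_d$ are continuous and positive on $\overline\Omega$, there is a continuum of such bases made of polynomials.
\end{thm}

The proof is in Section~\ref{sec:cond}. It gives no control on the degrees of the polynomials. None of these bases is a tensor product, since each nonconstant element depends on every variable. The abstract of \cite{luethen} words the uniqueness property in terms of partial derivatives. Theorem~\ref{thm:many} shows that this is correct only with a further restriction, such as the tensor structure used there.

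An elementary example shows what can go wrong with a stable basis. Take the uniform law on $(0,1)^2$ and $w_1=w_2=1$. Put $c_0=1$, $c_k(t)=\sqrt2\cos(k\pi t)$ for $k\ge1$, and $s_l(t)=\sqrt2\sin((l+\frac12)\pi t)$ for $l\ge0$. Each of $(c_k)_{k\ge0}$, $(c_k')_{k\ge1}$, $(s_l)_{l\ge0}$ and $(s_l')_{l\ge0}$ is an orthogonal basis of $L^2(0,1)$. Hence the functions
\[
c_l(x_2)\quad(l\ge0),\qquad\qquad c_k(x_1)s_l(x_2)\quad(k\ge1,\ l\ge0)
\]
form a stable basis. The model $f(x)=c_1(x_1)$ has $\nu_2(f)=0$. Yet in the analogue of the series \eqref{eq:dgsm} for $i=2$, each function $c_1(x_1)s_l(x_2)$ contributes a term equal to $2$, so the series diverges. The next theorem shows that such a divergence occurs for every stable basis other than the Poincar\'e chaos basis.

\begin{thm}[Multivariate characterization]\label{thm:rigid}
Let Assumption~\ref{ass:d} hold. Let $(\Phi_n)_{n\ge0}$ be an orthonormal basis of $L^2(\mu)$, contained in $H^1$, with $\ip{\partial_i\Phi_m}{\partial_i\Phi_n}_i=0$ for all $i$ and all $m\ne n$. The following are equivalent.
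\begin{enumerate}[label=(\roman*)]
\item $\sum_n\nu_i(\Phi_n)\ip{f}{\Phi_n}^2<\infty$ for all $i$ and all $f\in\cT$.
\item $\sum_n\nu_i(\Phi_n)\ip{f}{\Phi_n}^2=\nu_i(f)$ for all $i$ and all $f\in H^1$.
\item The domain is $\Omega=I_1\times\dots\times I_d$, the inputs are independent, $w_i(x)=\bar w_i(x_i)$ almost everywhere for all $i$, each $(\mu_i,\bar w_i)$ has a Poincar\'e basis, and $(\Phi_n)$ is the Poincar\'e chaos basis up to order and signs.
\end{enumerate}
\end{thm}

We assume neither that the basis contains a constant nor that the derivatives are complete. Step~1 of the proof is close in spirit to the characterization of independence by the orthogonality of the Hoeffding decomposition, for which see Il Idrissi et al.\ \cite{idrissi}.

\begin{proof}
Formula \eqref{eq:dgsm} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i) and put $\kappa_{i,n}=\nu_i(\Phi_n)$. The $\Phi_n$ are orthogonal in $H^1$. So for $f\in\cT$ the series $\sum_n\ip{f}{\Phi_n}\Phi_n$ converges in $H^1$, necessarily to $f$. Differentiating it term by term gives
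\begin{equation}\label{eq:star}
\ip{\partial_if}{\partial_i\Phi_n}_i=\kappa_{i,n}\ip{f}{\Phi_n},\qquad f\in\cT .
\end{equation}
In particular, for $f\in\cT$,
\begin{equation}\label{eq:zero}
\partial_if=0\ \text{ and }\ \ip{f}{\Phi_n}\ne0\quad\Longrightarrow\quad\partial_i\Phi_n=0 .
\end{equation}

\emph{Step 1: independence.} By \eqref{eq:zero} with $f=1$, some $\Phi_n$ has zero gradient. It is constant because $\Omega$ is connected. We may thus assume $\Phi_0=1$, and then no other $\Phi_n$ has zero gradient. Let $g_j\in\cD(I_j)$ for all $j$, fix $i$, and put
\begin{equation}\label{eq:gh}
g(x)=g_i(x_i),\qquad h(x)=\prod_{j\ne i}g_j(x_j).
\end{equation}
If $\ip{g}{\Phi_n}$ and $\ip{h}{\Phi_n}$ are both nonzero, then \eqref{eq:zero} gives $\nabla\Phi_n=0$, so $n=0$. Parseval's identity reduces to $\E[gh]=\E[g]\,\E[h]$. Since $1\in\cD(I_j)$, we can iterate and obtain $\E\prod_jg_j(X_j)=\prod_j\E g_j(X_j)$. Hence $\mu=\mu_1\otimes\dots\otimes\mu_d$.

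This measure has an almost everywhere positive density on the box $Q=I_1\times\dots\times I_d\supset\Omega$, and $\mu(\Omega)=1$. So $\Omega$ is dense in $Q$. As $\Omega$ is the interior of its closure, $\Omega=Q$.

\emph{Step 2: the univariate bases.} Let $A_i$ be the set of $n$ such that $\partial_j\Phi_n=0$ for all $j\ne i$. Since $\Omega$ is a box, for $n\in A_i$ we have $\Phi_n(x)=\varphi_n(x_i)$ with $\varphi_n\in H^1(\mu_i,\bar w_i)$. By \eqref{eq:zero}, the closed span of $(\varphi_n)_{n\in A_i}$ in $L^2(\mu_i)$ contains $\cD(I_i)$. So this family is an orthonormal basis of $L^2(\mu_i)$. By \eqref{eq:star},
\begin{equation}\label{eq:marg}
\int_{I_i}g_i'\varphi_n'\,p_i\,dt=\kappa_{i,n}\int_{I_i}g_i\varphi_n\,d\mu_i,\qquad g_i\in\cD(I_i),\ n\in A_i .
\end{equation}
By Lemma~\ref{lem:basic}(iii) this extends to all $g_i\in H^1(\mu_i,\bar w_i)$. Hence $(\varphi_n)_{n\in A_i}$ is the Poincar\'e basis of $(\mu_i,\bar w_i)$.

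\emph{Step 3: the weights.} Let $n\in A_i$ and let $g,h$ be as in \eqref{eq:gh}. Using \eqref{eq:star} for $f=gh$, independence and \eqref{eq:marg}, we get
\[
\int_\Omega g_i'\varphi_n'\,h\,w_i\,d\mu=\kappa_{i,n}\,\E[h]\int_{I_i}g_i\varphi_n\,d\mu_i=\int_\Omega g_i'\varphi_n'\,h\,\bar w_i\,d\mu .
\]
The derivative $g_i'$ is an arbitrary element of $C_c^\infty(I_i)$. So the locally integrable function $\varphi_n'(x_i)\,(w_i(x)-\bar w_i(x_i))\,\rho(x)$ integrates to zero against all products of univariate $C_c^\infty$ functions. It therefore vanishes almost everywhere. By Lemma~\ref{lem:basic}(ii), the $\varphi_n'$ with $n\in A_i$ are complete in $L^2(p_i\,dt)$, so their common zero set is negligible. Hence $w_i=\bar w_i$ almost everywhere.

\emph{Step 4: the tensor structure.} By Steps 1--3 the Poincar\'e chaos basis $(\Psi_\alp)$ is defined. Applying Lemma~\ref{lem:basic}(iii) to each factor shows that $\Psi_\alp$ is a limit in $H^1$ of elements of $\cT$. So \eqref{eq:star} holds for $f=\Psi_\alp$. Comparing with \eqref{eq:weakd} for $f=\Phi_n$ gives
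\[
(\kappa_{i,n}-\lambda_{i,\alpha_i})\ip{\Phi_n}{\Psi_\alp}=0\qquad\text{for all } i,\ n,\ \alp .
\]
The univariate eigenvalues are simple, so for each $n$ at most one $\alp$ has $\ip{\Phi_n}{\Psi_\alp}\ne0$. Thus $\Phi_n=\pm\Psi_\alp$ for some $\alp$. Every $\alp$ occurs because $(\Phi_n)$ is complete.
\end{proof}

When the total partial variances are controlled by the DGSM, condition (i) can be replaced by a centring condition on the basis. This condition is automatic for $d=1$, so the following is the direct analogue of Theorem~\ref{thm:1D}(a).

\begin{cor}\label{cor:anova}
Let Assumption~\ref{ass:d} hold, and suppose that for some $C<\infty$
\begin{equation}\label{eq:dirPI}
\|f-\E[f\mid X_{-i}]\|^2\le C\nu_i(f)\qquad\text{for all } i \text{ and all } f\in H^1 .
\end{equation}
Let $(\Phi_n)$ be a stable basis such that $\E[\Phi_n\mid X_{-i}]=0$ whenever $\partial_i\Phi_n\ne0$. Then statement (iii) of Theorem~\ref{thm:rigid} holds.
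\end{cor}

\begin{proof}
Fix $i$ and $f\in H^1$, and let $M=\{n:\partial_i\Phi_n\ne0\}$. Write $\partial_if=\sum_{n\in M}c_n\partial_i\Phi_n$ and $f_N=\sum_{n\in M,\,n\le N}c_n\Phi_n$. Inequality \eqref{eq:dirPI} for $f-f_N$ shows that $f_N\to f-\E[f\mid X_{-i}]$ in $L^2(\mu)$. For $n\in M$, the function $\Phi_n$ is orthogonal to $\E[f\mid X_{-i}]$, so $c_n=\ip{f}{\Phi_n}$. Parseval's identity for $\partial_if$ is now statement (ii).
\end{proof}

\section{Construction of stable bases}
\label{sec:construction}

We choose the basis vectors one at a time. Each new vector is orthogonal to the earlier ones for $d+1$ inner products at once, and it improves the approximation of one target in one of the $d+1$ spaces. Building a basis along a dense sequence of targets is a familiar device in operator theory; see for instance M\"uller and Tomilov \cite{mt}. The difficulty here is that orthogonality for one inner product may make a target unreachable for another. We avoid this by preserving a linear independence condition at each step.

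\subsection{General theory}

Let $d\ge1$, let $\cV$ be a vector space, and let $H_0,\dots,H_d$ be separable Hilbert spaces. Let $\pi_k:\cV\to H_k$ be linear maps with dense range. Put
\[
b_k(f,g)=\ip{\pi_kf}{\pi_kg}_{H_k},\qquad\|f\|_*^2=\sum_{k=0}^d\|\pi_kf\|^2 .
\]
Let $R_j$ be the space of linear forms $g\mapsto\ip{y}{\pi_jg}_{H_j}$ on $\cV$, with $y\in H_j$. By the Riesz theorem, these are the linear forms bounded by a multiple of $\|\pi_jg\|$. For $j\in\{0,\dots,d\}$ and $\theta=(\theta_k)_{k\ne j}\in\R^d$, set
\[
N_{j,\theta}=\Big\{f\in\cV:\ \sum_{k\ne j}\theta_kb_k(f,\cdot)\in R_j\Big\}.
\]
The construction works under the following condition:
\begin{equation}\label{eq:F}
N_{j,\theta}\text{ has infinite codimension in }\cV\text{ for every } j \text{ and every }\theta\ne0.\tag{F}
\end{equation}

Call a finite family $F=(f_1,\dots,f_n)$ in $\cV$ \emph{free} if, for each $j$, the $dn$ forms $b_k(f_m,\cdot)$ with $k\ne j$ and $m\le n$ are linearly independent modulo $R_j$. The empty family is free. In a free family, $\pi_kf_1,\dots,\pi_kf_n$ are linearly independent for each $k$. If $(F,g,u)$ is free, then so is $(F,g+tu)$ for every real $t$. We also define the subspace of finite codimension
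\[
W(F)=\{g\in\cV:\ b_k(f_m,g)=0\text{ for all } k \text{ and } m\}.
\]

The first lemma is a form of a result of Amitsur \cite{amitsur}; see also Bre\v sar and \v Semrl \cite{bs}. We recall the short proof by maximal rank.

\begin{lem}\label{lem:amitsur}
Let $T_1,\dots,T_d:W\to Z$ be linear maps between vector spaces, no nontrivial linear combination of which has finite rank. Then $T_1u,\dots,T_du$ are linearly independent for some $u\in W$.
\end{lem}

\begin{proof}
Put $T_\theta=\sum\theta_kT_k$. Choose $u$ so that $Z_u=\{T_\theta u:\theta\in\R^d\}$ has maximal dimension $r$, and let $T_{\theta^1}u,\dots,T_{\theta^r}u$ be a basis of $Z_u$. Suppose $r<d$. Then $T_\theta u=0$ for some $\theta\ne0$. Since $T_\theta$ has infinite rank, $T_\theta v\notin Z_u$ for some $v$. For small $t\ne0$, the vectors $T_{\theta^1}(u+tv),\dots,T_{\theta^r}(u+tv)$ and $t^{-1}T_\theta(u+tv)=T_\theta v$ are linearly independent. This contradicts the maximality of $r$.
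\end{proof}

\begin{lem}\label{lem:perturb}
Assume \eqref{eq:F}. Let $F$ be free and let $W\subset\cV$ be a subspace of finite codimension. The vectors $g\in W$ such that $(F,g)$ is free are dense in $W$ for $\|\cdot\|_*$.
\end{lem}

\begin{proof}
For each $j$, let $Z_j$ be the quotient of the algebraic dual of $\cV$ by
\[
R_j+\operatorname{span}\{b_k(f_m,\cdot):k\ne j,\ m\le n\}.
\]
For $k\ne j$ and $g\in W$, let $T_{j,k}g\in Z_j$ be the class of $b_k(g,\cdot)$. Then $(F,g)$ is free as soon as $(T_{j,k}g)_{k\ne j}$ is linearly independent for each $j$.

Suppose that $\sum_{k\neq j}\theta_kT_{j,k}$ has finite rank. Then the map $f\mapsto\sum_{k\neq j}\theta_kb_k(f,\cdot)$ modulo $R_j$ has finite rank on $W$, and hence on $\cV$. Its kernel is $N_{j,\theta}$, so \eqref{eq:F} forces $\theta=0$. Lemma~\ref{lem:amitsur} therefore provides $u_j\in W$ and linear forms $\ell_{j,l}$ on $Z_j$ with $\ell_{j,l}(T_{j,k}u_j)=\delta_{kl}$ for $k,l\ne j$.

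Given $g\in W$ and $t\in\R^{d+1}$, put $g_t=g+\sum_{j=0}^dt_ju_j$ and
\[
P_j(t)=\det\big(\ell_{j,l}(T_{j,k}g_t)\big)_{k,l\ne j}.
\]
On the $t_j$-axis the polynomial $P_j$ is monic of degree $d$. So $P_0\cdots P_d$ is a nonzero polynomial, and it is nonzero at points $t$ arbitrarily close to $0$. For these $t$ the family $(F,g_t)$ is free.
\end{proof}

\begin{lem}\label{lem:step}
Assume \eqref{eq:F}. Let $F$ be free, let $y\in H_j$ and let $\varepsilon>0$. Denote by $P$ the orthogonal projection of $H_j$ onto $S=\operatorname{span}\{\pi_jf_1,\dots,\pi_jf_n\}$. There is $g\in W(F)$ such that $(F,g)$ is free and $\|y-Py-\pi_jg\|<\varepsilon$.
\end{lem}

\begin{proof}
Let $z\in H_j$ be orthogonal to $\pi_jW(F)$. The form $\ip{z}{\pi_j\,\cdot}$ vanishes on the common kernel of the finitely many forms $b_k(f_m,\cdot)$. So it is a combination $\sum_{k,m}\theta_{k,m}b_k(f_m,\cdot)$. Reducing modulo $R_j$ and using that $F$ is free, we get $\theta_{k,m}=0$ for $k\ne j$. Since $\pi_j$ has dense range, $z=\sum_m\theta_{j,m}\pi_jf_m\in S$. Hence the closure of $\pi_jW(F)$ contains $S^\perp$, and in particular $y-Py$. We conclude with Lemma~\ref{lem:perturb}.
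\end{proof}

Fix a countable dense subset $Y_j$ of each $H_j$. A \emph{schedule} is a sequence $(j_s,y_s)_{s\ge1}$ of pairs $(j,y)$ with $y\in Y_j$, in which each such pair occurs infinitely often.

\begin{prop}[Simultaneous orthogonal bases]\label{prop:abstract}
Under \eqref{eq:F}, there is a sequence $(f_n)_{n\ge1}$ in $\cV$ such that $(\pi_kf_n)_{n\ge1}$ is an orthogonal basis of $H_k$ for every $k$. Up to order and scalar factors, there is at least a continuum of such sequences.
\end{prop}

\begin{proof}
Start from any free family $(f_1)$. At stage $s$, append to the current family the vector given by Lemma~\ref{lem:step} for $j_s$, $y_s$ and $\varepsilon=1/s$. The family remains free, so the $\pi_kf_n$ are nonzero. They are orthogonal by the definition of $W(F)$. After stage $s$, the distance from $y_s$ to the span of the $\pi_{j_s}f_n$ is less than $1/s$. So for each $j$ the closed span of the $\pi_jf_n$ contains $Y_j$, and equals $H_j$.

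Two applications of Lemma~\ref{lem:perturb} give a free pair $(g,u)$. Each of the pairwise non-proportional vectors $g+tu$, $t\in\R$, can serve as $f_1$. One sequence contains multiples of only countably many of them, which proves the last claim.
\end{proof}

To check \eqref{eq:F} we shall use a consequence of Baire's theorem.

\begin{lem}\label{lem:baire}
Suppose that $\cV$ is a Fr\'echet space, that the $\pi_k$ are continuous, and that $N=N_{j,\theta}$ has finite codimension. Then there is a continuous seminorm $\sigma$ on $\cV$ such that
\[
\Big|\sum_{k\ne j}\theta_k\|\pi_kf\|^2\Big|\le\sigma(f)\,\|\pi_jf\|\qquad\text{for all } f\in N .
\]
\end{lem}

\begin{proof}
Let $A$ be the set of $f$ such that $|\sum_{k\ne j}\theta_kb_k(f,g)|\le\|\pi_jg\|$ for all $g\in\cV$. It is closed, convex and symmetric, and $N=\bigcup_{m\ge1}mA$. Let $K$ be the closed unit ball, for any norm, of a finite-dimensional complement of $N$. Then $A+K$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighbourhood of $0$, so it contains $\{\sigma\le1\}$ for some continuous seminorm $\sigma$. Since $(A+K)\cap N=A$, we have $f/(\sigma(f)+\delta)\in A$ for all $f\in N$ and $\delta>0$. Take $g=f$ and let $\delta\to0$.
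\end{proof}

\subsection{One variable without a Poincar\'e inequality}
\label{sec:con1}

\begin{proof}[End of the proof of Theorem~\ref{thm:1D}(b)]
Assume that \eqref{eq:PI} fails and that $(\kappa_n)$ satisfies \eqref{eq:kappa}. Let $\cV$ and $H_0$ be the subspaces of centred functions in $H^1(\mu,w)$ and in $L^2(\mu)$, and let $H_1=L^2(w\mu)$. Put $\pi_0f=f$ and $\pi_1f=f'$. Then $(\cV,\|\cdot\|_*)$ is a Hilbert space. Both maps are continuous and injective, and they have dense range by Lemma~\ref{lem:basic}(i).

\emph{Step 1: condition \eqref{eq:F}.} The map $\pi_1$ is not bounded below, because \eqref{eq:PI} fails. Neither is $\pi_0$: it would then be onto, and every function in $L^2(\mu)$ would have a continuous version. We claim that, for $j=0,1$ and every subspace $W$ of finite codimension,
\begin{equation}\label{eq:small}
\inf\{\|\pi_ju\|:u\in W,\ \|u\|_*=1\}=0 .
\end{equation}
Otherwise $\pi_j$ is bounded below on $\overline W$, so $\pi_j\overline W$ is closed. Then $\pi_j\cV$, the sum of $\pi_j\overline W$ and a finite-dimensional space, is closed too. By the open mapping theorem $\pi_j$ is bounded below on $\cV$, a contradiction.

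Suppose that $N_{j,\theta}$ has finite codimension for some $\theta\ne0$. Lemma~\ref{lem:baire} gives $\|\pi_{1-j}f\|^2\le C\|f\|_*\|\pi_jf\|$ on this subspace, and hence $\|f\|_*\le(C+1)\|\pi_jf\|$. This contradicts \eqref{eq:small}. So \eqref{eq:F} holds.

\emph{Step 2: adjusting one norm.} Write $q(f)=\|f'\|_w^2/\|f\|^2$. Let $g\in W(F)$ with $(F,g)$ free, and let $\kappa,\varepsilon>0$. Put $j=0$ if $\kappa\ge q(g)$, and $j=1$ if $\kappa<q(g)$. We claim that there is $\tilde g\in W(F)$ such that
\begin{equation}\label{eq:tune}
(F,\tilde g)\text{ is free},\qquad q(\tilde g)=\kappa,\qquad\|\pi_j(\tilde g-g)\|<\varepsilon .
\end{equation}
Let $\Delta(f)=(-1)^j(\|f'\|_w^2-\kappa\|f\|^2)$, so that $\Delta(g)\le0$. By \eqref{eq:small} there is $u\in W(F)$ with $\|\pi_ju\|<\varepsilon$ and with $\|\pi_{1-j}u\|$ so large that $\Delta(g+u)>0$. Both inequalities are open conditions on $u$. By Lemma~\ref{lem:perturb}, applied to the family $(F,g)$ and the subspace $W(F)$, we may also assume that $(F,g,u)$ is free. There is $t\in[0,1]$ with $\Delta(g+tu)=0$, and $\tilde g=g+tu$ satisfies \eqref{eq:tune}.

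\emph{Step 3: the induction.} Fix a schedule and start from the empty family. At stage $s$ we append two vectors, and label each with an index $n\ge1$ not used before. In both cases $F$ denotes the current family.

For the first vector, let $g$ be given by Lemma~\ref{lem:step} for $j_s$, $y_s$ and $\varepsilon=1/s$. Only finitely many indices have been used. So by \eqref{eq:kappa} there is an unused $n$ with $\kappa_n\ge q(g)$ if $j_s=0$, and with $\kappa_n<q(g)$ if $j_s=1$. Append the vector $\tilde g$ of \eqref{eq:tune} for $\kappa=\kappa_n$ and $\varepsilon=1/s$, and call it $f_n$. The distance from $y_s$ to the span of the images of the family in $H_{j_s}$ is now less than $2/s$.

For the second vector, let $n$ be the smallest unused index. Lemma~\ref{lem:perturb} gives $g\in W(F)$ with $(F,g)$ free. Append the vector $\tilde g$ of \eqref{eq:tune} for $\kappa=\kappa_n$ and $\varepsilon=1$, and call it $f_n$.

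In the end every index is used exactly once, and $q(f_n)=\kappa_n$. As in Proposition~\ref{prop:abstract}, $(f_n)$ and $(f_n')$ are orthogonal bases of $H_0$ and $H_1$. So $\varphi_0=1$ and $\varphi_n=f_n/\|f_n\|$ form the required stable basis. Sequences $(\kappa_n)$ with different sets of values give different bases, and there is a continuum of such sets.
\end{proof}

\subsection{Several variables}
\label{sec:cond}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $H_0$ be the space of centred functions in $L^2(\mu)$, with $\pi_0f=f$. For $i\ge1$ let $H_i=L^2(w_i\mu)$ and $\pi_if=\partial_if$. For the first statement (the \emph{smooth case}), $\cV$ is the space of centred functions in $H^1\cap C^\infty(\Omega)$. It is a Fr\'echet space for the $H^1$ norm together with the $C^m(L)$ seminorms, $L\subset\Omega$ compact. For the second statement (the \emph{polynomial case}), $\cV$ is the space of centred polynomials. It suffices to check that the $\pi_k$ have dense range and that \eqref{eq:F} holds. Proposition~\ref{prop:abstract} then gives the bases $\Phi_0=1$, $\Phi_n=f_n/\|f_n\|$.

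\emph{Step 1: dense ranges.} The spaces $\cT$ and $\partial_i\cT$ contain all products of functions in $C_c^\infty(I_1),\dots,C_c^\infty(I_d)$. If $y\in H_i$, $i\ge1$, is orthogonal to these products, then the locally integrable function $yw_i\rho$ vanishes on every cube in $\Omega$, so $y=0$. The same argument works in $L^2(\mu)$. In the polynomial case, polynomials are dense in all these spaces, and each polynomial is the $i$th partial derivative of a polynomial. In both cases, centring gives the claim.

\emph{Step 2: oscillating functions of one variable.} Fix $k\ge1$, an integer $r\ge1$, a number $M\ge1$ and an open interval $J$ with compact closure in $I_k$. We claim that $\cV$ contains an $r$-dimensional space $U$ of functions of $x_k$ alone such that
\begin{equation}\label{eq:osc}
\nu_k(f)>M\|f\|^2\qquad\text{for all } f\in U\setminus\{0\}.
\end{equation}
In the smooth case, we claim in addition that each $f\in U$ is constant on $I_k\setminus J$.

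Take a nonzero $\eta\in C_c^\infty(\R)$ with $0\le\eta\le1$, and distinct points $t_1,\dots,t_r\in J$. For small $\varepsilon$ the functions $\eta_l(x)=\eta((x_k-t_l)/\varepsilon)$ have disjoint supports in $\{x_k\in J\}$. We have $\|\eta_l\|\le1$. Since $p_k$ is bounded below on $J$, we also have $\nu_k(\eta_l)\ge c/\varepsilon$ with $c>0$ independent of $\varepsilon$. So for small $\varepsilon$ the quadratic form $\nu_k-M\|\cdot\|^2$ is positive definite on the span of the $\eta_l$. Centring preserves $\nu_k$ and does not increase the norm, which settles the smooth case. In the polynomial case, approximate the $\eta_l$ in $C^1(\overline{I_k})$ by polynomials in $x_k$ before centring. The $r\times r$ matrix of the quadratic form stays positive definite.

Now suppose that $N=N_{j,\theta}$ has finite codimension for some $\theta\ne0$, and let $r$ exceed this codimension. Then every space $U$ as above contains a nonzero element of $N$. We derive a contradiction in each case.

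\emph{Step 3: the case $j\ge1$.} Since $d\ge2$ and $\theta\ne0$, there is $k\in\{1,\dots,d\}\setminus\{j\}$ with $(\theta_0,\theta_k)\ne(0,0)$. Take $U$ for this $k$, and a nonzero $f\in U\cap N$. We have $\pi_lf=0$ for $l\notin\{0,k\}$. In particular every form in $R_j$ vanishes at $f$. Evaluating $\sum_{l\ne j}\theta_lb_l(f,\cdot)\in R_j$ at $f$ gives
\[
\theta_0\|f\|^2+\theta_k\nu_k(f)=0 .
\]
If $\theta_k=0$ this is impossible. If $\theta_k\ne0$ it contradicts \eqref{eq:osc} once $M\ge|\theta_0/\theta_k|$.

\emph{Step 4: $j=0$ in the smooth case.} Choose $k\ge1$ with $\theta_k\ne0$, and let $\sigma$ be the seminorm of Lemma~\ref{lem:baire}. We have $\sigma(f)\le C(\|f\|_{H^1}+\|f\|_{C^m(L)})$ for some $C$, some $m$ and some compact $L\subset\Omega$ with $\mu(L)>0$. Choose $J$ with closure disjoint from the projection of $L$ on $I_k$. Each $f\in U$ is then equal to a constant $\gamma$ near $L$, and $\gamma^2\mu(L)\le\|f\|^2$. By \eqref{eq:osc}, $\sigma(f)\le C'\nu_k(f)^{1/2}$ on $U$, with $C'$ independent of $M\ge1$. For a nonzero $f\in U\cap N$, Lemma~\ref{lem:baire} yields
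\[
|\theta_k|\,\nu_k(f)\le C'\nu_k(f)^{1/2}\|f\|\le C'M^{-1/2}\nu_k(f).
\]
This is impossible for large $M$.

\emph{Step 5: $j=0$ in the polynomial case.} After renumbering and translating, we may assume that $\theta_1\ne0$ and that $0$ is the left endpoint of $I_1$. Let $f\in N$. There is $C$ such that
\[
\Big|\sum_{k=1}^d\theta_k\int_\Omega\partial_kf\,\partial_kg\;w_k\rho\,dx\Big|\le C\|g\|
\]
for all centred polynomials $g$. The inequality extends to all polynomials, since centring does not increase the norm. By $C^1$ approximation it extends to all $g\in C^\infty(\R^d)$. Take $g(x)=\chi(x_1/\varepsilon)h(x_{-1})$ with $\chi$ and $h$ smooth, $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. As $\varepsilon\to0$, the norm $\|g\|$ and the terms with $k\ge2$ tend to $0$. By the continuity of $w_1\rho$, the term with $k=1$ tends to
\[
-\theta_1\int_{I_2\times\dots\times I_d}(w_1\rho\,\partial_1f)(0,x_{-1})\,h(x_{-1})\,dx_{-1}.
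\]
As $h$ is arbitrary and $w_1\rho>0$ on $\overline\Omega$, we get $\partial_1f(0,\cdot)=0$. So $N$ lies in the kernel of $f\mapsto\partial_1f(0,\cdot)$. This map has infinite rank on $\cV$, since it sends the centred version of $x_1x_2^m$ to $x_2^m$. Hence $N$ has infinite codimension, a contradiction.
\end{proof}

\section{Application to standard input distributions}
\label{sec:examples}

The alternative in Theorem~\ref{thm:1D} can be decided by two classical criteria: that of Muckenhoupt \cite{muck} for Hardy inequalities, and that of Kac and Krein \cite{kk} for a discrete spectrum. Fix $m\in I$ and put
\[
B(x)=\mu((x,b))\int_m^x\frac1p\quad(x\ge m),\qquad B(x)=\mu((a,x))\int_x^m\frac1p\quad(x<m).
\]

\begin{cor}\label{cor:B}
Let Assumption~\ref{ass:1} hold. If $B$ is unbounded, there is a continuum of stable bases. If $B$ is bounded, there is at most one. If $B$ tends to $0$ at both ends of $I$, the Poincar\'e basis exists and is the only stable basis.
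\end{cor}

\begin{proof}
For $x>m$, let $f$ be a primitive of $\mathbf 1_{(m,x)}/p$ and put $S=\int_m^x1/p$. Then $\|f'\|_w^2=S$ and $\Var_\mu(f)\ge\mu((a,m))\,\mu((x,b))\,S^2$. The case $x<m$ is symmetric. So \eqref{eq:PI} implies that $B$ is bounded. Conversely, Muckenhoupt's theorem \cite{muck} states that for $c\in I$
\[
\int_c^b(f-f(c))^2\,d\mu\le4\sup_{x>c}\Big(\mu((x,b))\int_c^x\frac1p\Big)\int_c^bf'^2p\,dt,
\]
and likewise on $(a,c)$. With $c=m$, this gives \eqref{eq:PI} when $B$ is bounded. The first two claims now follow from Theorem~\ref{thm:1D}.

Suppose that $B$ tends to $0$ at both ends; being continuous, it is then bounded. The maps $f\mapsto f_{c,c'}$ of \eqref{eq:clamp} are compact from $H^1(\mu,w)$ to $L^2(\mu)$, by \eqref{eq:CS} and the Arzel\`a--Ascoli theorem. By Muckenhoupt's inequality they converge in operator norm to the embedding, which is therefore compact. It has dense range, so the spectral theorem provides a Poincar\'e basis.
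\end{proof}

\begin{table}[htbp]
\centering
\caption{Number of stable bases for some univariate laws.}
\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Distribution & Weight & Behaviour of $B$ & Stable bases\\
\hline
Gaussian, triangular & $1$ & tends to $0$ & one\\
Gamma & $x$ & tends to $0$ & one\\
Beta & $1$ or $x(1-x)$ & tends to $0$ & one\\
Exponential & $1$ & bounded & none\\
Cauchy, Pareto, lognormal & $1$ & unbounded & a continuum\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} shows that all three situations occur. Consider a finite endpoint, say $0$, where $\rho\asymp x^{\beta-1}$ with $\beta>0$ and $w\asymp x^\gamma$ with $\gamma\in\{0,1\}$. There $B(x)\asymp x^\beta\int_x^mt^{1-\beta-\gamma}\,dt\to0$. At infinity, $B(x)\asymp x^{-2}$ for the Gaussian law and $B(x)\asymp x^{-1}$ for the Gamma law. This gives the first three rows. For the laws of the last row and any fixed $L$, we have $\rho(x+t)/\rho(x)\to1$ as $x\to\infty$, uniformly in $|t|\le L$. Hence $\liminf_{x\to\infty}B(x)\ge L^2$ for every $L$.

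For $\rho(x)=e^{-x}$ on $(0,\infty)$ the function $B$ is bounded, so a stable basis would consist of eigenfunctions. Let $\varphi$ be an eigenfunction with $\lambda>0$. It is centred, so the function $u$ in \eqref{eq:system} vanishes at $0$. Thus $\varphi''-\varphi'+\lambda\varphi=0$ and $\varphi'(0)=0$. The function $v=e^{-x/2}\varphi$ lies in $L^2(0,\infty)$ and solves $v''=(\frac14-\lambda)v$. Hence $v=ce^{-sx}$ with $c\ne0$ and $0<s<\frac12$, which contradicts $\varphi'(0)=0$. So the exponential law has no stable basis for $w=1$, whereas the heavy-tailed laws of the last row have a continuum.

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{ass:1}, stability characterizes the univariate Poincar\'e basis exactly when the Poincar\'e inequality holds. Under Assumption~\ref{ass:d} and in dimension at least two, stability alone never characterizes a basis. What distinguishes the Poincar\'e chaos basis there is that expansions of test functions can be differentiated term by term.

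For sensitivity analysis, this means that the tensor-product construction of \cite{luethen,rlhs} loses no generality. For dependent inputs satisfying Assumption~\ref{ass:d}, no choice of weights yields an orthonormal basis with orthogonal partial derivatives for which the DGSM formula is valid. An extension to such inputs must change the variables or give up exact orthogonality. We leave open how slowly the degrees of the polynomial bases in Theorem~\ref{thm:many} can grow.

\end{document}
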